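# The Truthful Unsplittable Stable Marriage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dean, Goemans, and Immorlica showed how to assign jobs of different sizes to machines in a stable, unsplit fashion while congesting each machine by at most the size of one job. In their algorithm, a job can profit by misreporting its preferences. We ask how much congestion is needed to prevent this. We consider deterministic mechanisms for $m$ machines in which only the jobs' preference lists are private, and job sizes are machine-independent integers at most $p$, where $p\ge2$. We give a truthful polynomial-time mechanism that admits no blocking pairs, congests each machine by at most $p-1$, and assigns every job at least as well as any fractional stable assignment does. It saturates the machines in demand only in aggregate. Saturating each of them, as stability requires, can be done truthfully with congestion $m(p-1)$, whatever the capacities and the number of jobs. We prove that congestion $\lfloor (m-1)/2\rfloor(p-1)$ is necessary for truthful stable mechanisms that ignore how a machine ranks jobs that do not list it, and that $\Omega(p\sqrt m)$ is necessary without this assumption.

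## 1 Introduction

A clearinghouse that matches medical students to hospitals can only work with the preferences that it is told. One attraction of the Gale-Shapley (GS) algorithm [7] is that, when students propose, no student can gain by submitting a false list [6, 12]. This guarantee relies on every student occupying one position. Many markets have participants of different sizes: a couple needs two positions at one hospital, a family needs several places in one school, and a job needs some number of hours on one machine.

Dean, Goemans, and Immorlica [4] studied such markets in the language of jobs and machines. An unsplit stable assignment may not exist, but their integral variant of the GS algorithm finds one if each machine may be overfilled, or *congested*, by one job. Moreover, each job does at least as well as in any fractional stable assignment. This is an ordinal analog of the rounding theorem of Shmoys and Tardos [13]. As we show by example below, the integral variant is not truthful. It is then natural to ask whether truthfulness, like integrality, can be bought with an additive amount of congestion, and at what price.

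Suppose there are $m$ machines and job sizes are integers at most $p$. Our mechanism runs the *fractional* GS algorithm $m$ times, giving a different machine $p-1$ extra units of capacity each time. It sends each job to its favorite machine among those that took the whole job in their own run. This mechanism is truthful. It also retains the absence of blocking pairs, the congestion bound, and the comparison with fractional assignments from [4]. The requirement that every machine in demand be saturated holds only in aggregate (Theorem 1). For singles and couples, each hospital exceeds its quota by at most one position.

Two consequences follow by shifting the capacities. First, there is a truthful and fully stable mechanism with congestion $m(p-1)$. Second, if capacities are at least $p-1$ and may not be exceeded, we can truthfully avoid blocking pairs while wasting a total of at most $m(p-1)$ units on the machines in demand. The latter bound is optimal even if incentives are ignored.

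For fully stable mechanisms, the dependence on $m$ is unavoidable. Call a mechanism *local* if it ignores how a machine ranks jobs that do not list it. The GS algorithm, its integral variant, and our mechanism are all local. A local truthful stable mechanism needs congestion $\lfloor (m-1)/2\rfloor(p-1)$ (Theorem 2), so for $m\geq 3$ and $p\ge2$ the optimal congestion in this class is $\Theta(mp)$. An arbitrary truthful stable mechanism needs $\Omega(p\sqrt m)$ (Theorem 3). All mechanisms in this paper are deterministic.

The closest earlier work is that of Kawase and Iwasaki [9], whose model also allows machine-dependent sizes. Their truthful mechanism lets a machine of capacity $c$ accept $\lceil c/p_{min}\rceil$ jobs regardless of size, where $p_{min}$ is the smallest size. Its load can therefore reach $p\lceil c/p_{min}\rceil$, which with singles and couples doubles a quota. They obtain an additive bound by giving up truthfulness, except in two special cases. Their truthful bound does not depend on $m$, and ours does not depend on $c$. To our knowledge, ours is the first truthful additive guarantee for arbitrary preferences and machine-independent sizes. Cseh and Dean [3] sharpened the model of [4] and showed how to minimize total congestion, without considering incentives. Other notions of stability with sizes appear in [5, 10], and Nguyen and Vohra [11] obtain near-feasible stable matchings for couples who may be placed at two hospitals. Our analysis uses the standard description of matchings by cutoffs and its lattice structure [1, 8, 14].

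## 2 The Model

There are $n$ jobs and $m$ machines. Job $i$ has an integer size $p_i$ with $1\le p_i\le p$, and machine $j$ has an integer capacity $c_j\ge0$. We write $\Delta=p-1$. Each job has a strictly ordered list of acceptable machines. It prefers any of them to being unassigned, and prefers being unassigned to any other machine. Each machine similarly has a strict ranking of acceptable jobs. Only mutually acceptable pairs may be matched.

### 2.1 Fractional and Unsplit Assignment

A *fractional assignment* $x$ places an amount $x_{ij}\ge0$ of job $i$ on machine $j$, with $\sum_jx_{ij}\le p_i$. The *load* of $j$ is $\ell_j=\sum_ix_{ij}$. The assignment is *feasible* if $\ell_j\le c_j$ for all $j$, and *unsplit* if $x_{ij}\in\{0,p_i\}$ for all $i,j$.

We say that job $i$ *wants* machine $j$ if the two are mutually acceptable and some part of $i$ is either unassigned or on a machine that $i$ likes less than $j$.

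**Definition 1.** *Job $i$ and machine $j$ form a* blocking pair *if $i$ wants $j$, and $j$ holds part of a job that it ranks below $i$. A machine is* popular *if some job wants it. An assignment is* stable *if it has no blocking pair and every popular machine $j$ is* saturated, *meaning $\ell_j\ge c_j$.*

This is the notion of [3, 4], with the usual convention that an unassigned job also makes a machine popular.

**Definition 2.** *An unsplit assignment is* $K$-stable *if it is stable and $\ell_j\le c_j+K$ for every machine $j$.*

Saturation always refers to the original capacities. We bound congestion only through $K$, and do not require assignments to be "minimally congested" in the sense of [4]. The integral GS algorithm finds a $\Delta$-stable assignment. No smaller $K$ is possible, as one job of size $p$ and one machine of capacity 1 show.

### 2.2 Truthful Mechanisms

Fix $m$ and $p$. A *mechanism* maps every instance with $m$ machines and sizes at most $p$ to an unsplit assignment. It is $K$-stable if its output always is. Sizes, capacities, and machine rankings are public, and each job reports its own list.

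**Definition 3.** *A mechanism is* truthful *if in no instance can a job obtain an outcome that it strictly prefers by changing only its own list. It is* local *if its output depends on each machine's ranking only through the restriction of that ranking to the jobs that list the machine.*

Locality is automatic if, as in residency matching, a machine ranks only its applicants.

In the integral GS algorithm of [4], jobs propose in order of preference. After each proposal, a machine rejects its worst job for as long as it would remain saturated. This algorithm is not truthful.

*Example 1.* Machines $A,B,H$ have capacities $2,2,1$. Jobs $u,u',z$ have size 2, and job $s$ has size 1. The jobs' lists are
$$u:(A,B),\qquad u':(B,A),\qquad s:(A,H),\qquad z:(A,H),$$
and the machines' rankings are
$$A:(u',z,s,u),\qquad B:(u,u'),\qquad H:(s,z).$$
Job $z$ displaces both $s$ and $u$ from $A$. Then $u$ displaces $u'$ from $B$, and $u'$ displaces $z$ from $A$. By now $s$ has saturated $H$, so $z$ ends up unassigned. If $z$ lists only $H$, then $s$ and $u$ stay on $A$, and $z$ gets $H$.

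## 3 The Gale-Shapley Algorithm and Cutoffs

Baïou and Balinski [2] showed that there is a *job-optimal* feasible stable fractional assignment, and that it can be computed in strongly polynomial time. Every job weakly prefers it, lexicographically, to every other feasible stable fractional assignment. It is also the output of the GS algorithm when each job $i$ is split into $p_i$ *units* that share its list [4, Theorem 1].

We describe this assignment by cutoffs. Machine $j$ ranks the units of its acceptable jobs according to its ranking of the jobs, keeping the units of each job consecutive. Let $\bar t_j$ be the number of these units. Under a *cutoff vector* $t$, with integer entries $0\le t_j\le\bar t_j$, machine $j$ *admits* its $t_j$ best units. Each unit goes to the first machine on its list that admits it, if there is one. Let $d_j(t)$ be the number of units that go to $j$. We call $t$ *feasible* if $d_j(t)\le c_j$ for all $j$.

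Which units a machine admits under $t$ does not depend on the jobs' reports. The following lemma is standard.

**Lemma 1.** *There is a coordinatewise largest feasible vector $t$. It satisfies $d_j(t)=c_j$ whenever $t_j<\bar t_j$, and it induces the job-optimal fractional stable assignment.*

*Proof.* The zero vector is feasible. Let $t$ and $t'$ be feasible, and suppose $t_j\ge t'_j$. A unit that goes to $j$ under $\max(t,t')$ also goes to $j$ under $t$. Hence $\max(t,t')$ is feasible, and a largest feasible vector $t$ exists.

Raising $t_j$ by one moves at most one unit, and moves it to $j$. So $d_j(t)=c_j$ whenever $t_j<\bar t_j$, and $t$ induces a stable matching of the units. Conversely, every feasible stable matching of the units is induced by a feasible vector: let each machine admit the units ranked above the best unit that wants it, or all units if none does. Larger vectors are weakly better for every unit, so $t$ induces the stable matching that is best for all units. ∎

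## 4 Computing Unsplittable Allocations Truthfully

Our mechanism has two steps.

1. For each machine $j$, raise $c_j$ to $c_j+\Delta$, leave the other capacities unchanged, and compute the job-optimal fractional stable assignment $x^j$. We call this *trial $j$*.
2. Assign each job $i$ to the first machine $j$ on its list with $x^j_{ij}=p_i$. If there is none, leave $i$ unassigned.

The mechanism is local, and it runs in strongly polynomial time by [2].

Return to Example 1 and let $z$ list only $H$. In trial $H$, one unit of $u$ is rejected from $A$. This starts a chain of rejections that eventually brings $s$ to $H$, so only half of $z$ fits. The mechanism assigns $s$ and $u$ to $A$ and $u'$ to $B$. Job $z$ gains nothing from its lie, and the unused unit on $H$ is balanced by a unit of congestion on $A$.

It is not obvious that answers taken from $m$ different trials fit together, so we first give another description of the outcome. Let $t^j$ be the largest feasible vector in trial $j$. We say that $j$ *makes an offer* to job $i$ if $j$ admits all units of $i$ under $t^j$. Write $e_k(t)=d_k(t)-c_k$ and $a^+=\max(a,0)$.

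**Lemma 2.** *Suppose that machine $j$ admits all units of job $i$ under some vector $t$ with*
$$e_j(t)+\sum_{k\ne j}e_k(t)^+\le\Delta. \tag{1}$$
*Then $j$ makes an offer to $i$.*

*Proof.* While some $k\ne j$ has $e_k(t)>0$, lower $t_k$ by one. Either nothing moves or one unit leaves $k$. In the second case $e_k(t)^+$ falls by one, and at most one other term of (1) rises by one. So (1) is preserved. The process ends because the cutoffs decrease. The final vector is feasible in trial $j$ and has the original value of $t_j$. Thus $t^j_j\ge t_j$. ∎

**Lemma 3.** *The mechanism assigns each job to the first machine on its list that makes it an offer, and leaves it unassigned if there is none.*

*Proof.* If $x^j_{ij}=p_i$, then $j$ makes an offer to $i$. It therefore suffices to show that $x^j_{ij}=p_i$ when $j$ is the first machine on $i$'s list that makes it an offer.

Suppose not. Under $t^j$, every unit of $i$ goes to $j$ or to a better machine, and at least one goes to a better machine. Let $k$ be the worst of these better machines that receives a unit of $i$. Obtain $t$ from $t^j$ by raising the cutoff of $k$, if necessary, just enough to admit all units of $i$.

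Machine $k$ already admitted a unit of $i$, so at most $\Delta$ units are newly admitted, and they all belong to $i$. Let $r\le\Delta$ be the number that move. By the choice of $k$, they all move from $j$ to $k$. Hence $e_k(t)\le r$ and $e_j(t)^+\le\Delta-r$, and no other machine is over capacity. By Lemma 2, $k$ makes an offer to $i$. This contradicts the choice of $j$. ∎

**Theorem 1.** *The mechanism is truthful, and its output has the following properties.*

1. *There is no blocking pair.*
2. *Every machine $j$ has load $\ell_j\le c_j+p-1$.*
3. *If a feasible stable fractional assignment places part of job $i$ on machine $j$, then $i$ is assigned to $j$ or to a machine it prefers.*
4. *There is a set $S$ of machines, containing all popular machines, with $\sum_{j\in S}\ell_j\ge\sum_{j\in S}c_j$.*

*Proof.* We begin with truthfulness. Suppose that by some report job $i$ obtains a machine $j$ on its true list. Let $t$ be the largest feasible vector in trial $j$ for that report. Under $t$, all units of $i$ go to $j$, we have $e_j(t)\le\Delta$, and $e_k(t)\le0$ for $k\ne j$.

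Keep $t$ fixed and restore the true list of $i$. Some number $r$ of units of $i$ move from $j$ to other machines, and nothing else moves. The left side of (1) is now at most $(\Delta-r)+r=\Delta$. By Lemma 2, $j$ makes an offer to $i$ when $i$ is truthful. By Lemma 3, the truth gets $i$ a machine at least as good as $j$.

A machine that makes an offer to a job also makes offers to all jobs that it ranks higher. With Lemma 3, this gives property 1. Every job assigned to $j$ lies entirely on $j$ in trial $j$, which gives property 2.

Now let $t^0$ be the largest feasible vector for the original capacities. We claim that if $j$ admits at least one unit of $i$ under $t^0$, then $j$ makes an offer to $i$. Indeed, raising the cutoff of $j$ to admit the rest of $i$ adds at most $\Delta$ units to $j$ and none to any other machine, so Lemma 2 applies. Thus each job is assigned at least as well as the best machine that it uses in the job-optimal fractional assignment. By lexicographic optimality, no feasible stable fractional assignment places any part of it on a better machine. This proves property 3.

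Finally, let $\tau_j$ be the total size of the jobs to which $j$ makes offers. The output is the assignment induced by $\tau$, and the claim shows that $\tau\ge t^0$. Let $S=\{j:t^0_j<\bar t_j\}$. A machine $j\notin S$ has $\tau_j=t^0_j=\bar t_j$, so it is not popular. In passing from $t^0$ to $\tau$, only cutoffs in $S$ rise, so no unit leaves $S$. By Lemma 1,
$$\sum_{j\in S}\ell_j\ \ge\ \sum_{j\in S}d_j(t^0)\ =\ \sum_{j\in S}c_j.\qquad∎$$

Since the capacities are public, we may shift them before running the mechanism.

**Corollary 1.** *There is a local, truthful, $m(p-1)$-stable mechanism that runs in strongly polynomial time.*

*Proof.* Use capacities $c'_j=c_j+(m-1)\Delta$. By property 2, $\ell_j-c'_j\le\Delta$ for all $j$, so $\ell_j\le c_j+m\Delta$. By property 4, the numbers $\ell_j-c'_j$ have a nonnegative sum over $S$. Each of them is therefore at least $-(m-1)\Delta$, which says that $\ell_j\ge c_j$ for all $j\in S$. ∎

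**Corollary 2.** *If all capacities are at least $p-1$, there is a truthful mechanism whose output is feasible, has no blocking pair, and leaves at most $m(p-1)$ units of capacity unused on popular machines in total. No algorithm that outputs feasible unsplit assignments can guarantee a smaller total.*

*Proof.* Use capacities $c_j-\Delta$. Property 2 gives feasibility, and property 4 gives $\sum_{j\in S}(c_j-\ell_j)\le m\Delta$, a sum of nonnegative terms. For the second statement, let each machine have capacity $2p-1$ and be the only choice of two jobs of size $p$. ∎

## 5 Lower Bounds

We now show that property 4 cannot be replaced by saturation of each popular machine unless congestion grows with $m$. The idea comes from Example 1. A large job can displace small jobs from a machine that ultimately rejects it. If it does so at many machines at once, the small jobs pile up on a later choice, which truthfulness does not allow the mechanism to take away.

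The difficulty is that a mechanism with slack $K$ has great freedom, and can protect any particular instance. We therefore average over a family of instances. Throughout this section we fix a truthful $K$-stable mechanism and assume $p\ge2$. Machines that a construction does not use are listed by no job.

### 5.1 A Family of Instances

Let $L,M,N$ be positive integers, and put $R=M+p-1$ and $U=pRN+1$. There are $L$ *gadgets*. Gadget $j$ has a machine $A_j$ of capacity $U+R$, a machine $B_j$ of capacity $U$, and the following jobs of size 1:

- $R$ *markers* $s_{j,1},\dots,s_{j,R}$, each listing $A_j$ and then one machine outside the gadgets;
- $U$ *returners*, each listing $(B_j,A_j)$;
- $U+R$ *fillers*, of which the first $w_j$ list only $A_j$ and the rest list nothing.

There is also a pool of *large* jobs of size $p$. A large job has one of three roles. It may be *idle*, listing nothing. It may be a *tester*, listing only machines outside the gadgets. Or it may be *placed at $(j,v)$*, where $1\le v\le R$, in which case it lists $(A_j,B_j)$.

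Machine $A_j$ ranks the fillers first, then the returners, then $s_{j,R},\dots,s_{j,1}$. The large jobs placed at $(j,v)$ are inserted immediately above $s_{j,v}$. Machine $B_j$ ranks large jobs above returners. Remaining ties are broken by name.

Let $y_{j,v}\le N$ be the number of jobs placed at $(j,v)$. These jobs have total size less than $U$ in each gadget. Given an integer $0\le\xi_j\le R$, we set
$$w_j=U+\xi_j-p\sum_v y_{j,v}.$$
The jobs that list a machine of gadget $j$ then have total size $2U+R+\xi_j$, which exceeds the gadget's capacity by $\xi_j$. The next lemma says that this excess is shed through the markers.

**Lemma 4.** *In a $K$-stable assignment, the number $X_j$ of markers of gadget $j$ that are not on $A_j$ satisfies $\xi_j-2K\le X_j\le\xi_j$.*

*Proof.* Machine $B_j$ either holds all returners or is popular, so its load is at least $U$. The load of the gadget is at most $2U+R+\xi_j-X_j$. If $X_j>0$, then $A_j$ is popular, so this load is at least $2U+R$. Hence $X_j\le\xi_j$.

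The lower bound is clear if $X_j=R$. Otherwise $A_j$ holds a marker, so no filler or returner wants $A_j$. Also $B_j$ holds a returner, since the large jobs cannot saturate it, so no large job wants $B_j$. Thus the load of the gadget is exactly $2U+R+\xi_j-X_j$. This is at most $2U+R+2K$. ∎

A parameter vector $\theta$ consists of the numbers $y_{j,v}$ and $\xi_j$, together with one or more *tester counts*. The random instance $I(\theta)$ is obtained by distributing roles in these numbers uniformly at random among the large jobs, as specified in each proof below. The pool is fixed, and is big enough that idle jobs always remain. Let
$$f_{j,v}(\theta)=\Pr[\,s_{j,v}\text{ is not assigned to }A_j\text{ in }I(\theta)\,],\qquad f_{j,R+1}=0.$$

We use two shifts of $\theta$. The vector $\theta^{j,v}$ has $y_{j,v}$ increased by 1 and $\xi_j$ increased by $p$. This leaves $w_j$ unchanged, so it corresponds to placing one idle job at $(j,v)$. The vector $\theta^v$ has one tester count, determined by $v$, increased by 1.

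Finally, we choose the coordinates of $\theta$ independently and uniformly. Each $y_{j,v}$ is drawn from $\{0,\dots,N-1\}$, each $\xi_j$ from $\{0,\dots,M-1\}$, and each tester count from a set of $N$ consecutive integers.

**Lemma 5.** *For every gadget $j$,*
$$\sum_{v=1}^R\mathbb E_\theta\big[f_{j,v+1}(\theta^{j,v})-f_{j,v}(\theta^v)\big]\ \ge\ p\Big(1-\frac{2K}M\Big)-1-\frac{2R}N.$$

*Proof.* If a coordinate is uniform on $N$ consecutive integers, shifting it by one changes the mean of a $[0,1]$-valued function by at most $1/N$. At a total cost of $2R/N$, we may therefore undo the shifts in $y_{j,v}$ and in the tester counts, keeping only the shift in $\xi_j$.

Fix all coordinates other than $\xi_j=\xi$, and let $F(\xi)=\sum_{v=1}^Rf_{j,v}$ be the expected value of $X_j$. The remaining sum is at least the mean of $F(\xi+p)-1-F(\xi)$. By telescoping and Lemma 4,
$$\frac1M\sum_{\xi=0}^{M-1}\big(F(\xi+p)-F(\xi)\big)=\frac1M\sum_{\xi=0}^{p-1}\big(F(\xi+M)-F(\xi)\big)\ge\frac{p(M-2K)}M.\qquad∎$$

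### 5.2 Local Mechanisms

**Theorem 2.** *Let $m\ge3$ and $p\ge2$. Every local, truthful, $K$-stable mechanism has $K\ge\lfloor (m-1)/2\rfloor(p-1)$. This holds even if all sizes are $1$ or $p$.*

*Proof.* Take $L=\lfloor (m-1)/2\rfloor$ gadgets and one more machine $H$, of capacity $LR$. Every marker lists $H$ second, and every tester lists only $H$. Machine $H$ ranks markers above testers.

There is a single tester count $h$, whose range is chosen so that $ph>LR+K$ always. We write $\theta^+$ for the common value of the vectors $\theta^v$. In $I(\theta)$, roles are distributed uniformly over the whole pool, and $H$ ranks the testers in uniformly random order. By locality, we need not specify how a machine ranks jobs that do not list it.

Fix $\theta$. Draw $I$ from $I(\theta)$, and let $z$ be a uniformly random idle large job. Let $I^{j,v}$ be the instance obtained by placing $z$ at $(j,v)$. It is distributed as $I(\theta^{j,v})$. For $0\le r\le h$, let $I_r$ be obtained by making $z$ a tester with exactly $r$ testers ranked above it. Define

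- $v_j$ as the largest $v$ such that $z$ is not assigned to $A_j$ in $I^{j,v}$, or $0$ if there is none;
- $a$ as the number of $r$ such that $z$ is assigned to $H$ in $I_r$.

We claim that
$$\sum_jv_j+pa\le LR+K. \tag{2}$$
This is clear if $a=0$. Otherwise, let $r\ge a-1$ be the largest index such that $z$ is assigned in $I_r$. Form an instance $I'$ from $I$ as follows. For each $j$ with $v_j>0$, machines $A_j$ and $B_j$ rank $z$ as in $I^{j,v_j}$. Machine $H$ ranks $z$ as in $I_r$. Job $z$ lists the machines $A_j$ with $v_j>0$, followed by $H$.

Suppose $v_j>0$. If $z$ changes its list in $I'$ to $(A_j,B_j)$, then by locality the outcome is that of $I^{j,v_j}$, and $z$ misses its first choice $A_j$. By truthfulness, no report gets it $A_j$. If $z$ changes its list to $(H)$, the outcome is that of $I_r$, and $z$ gets $H$. Truthfulness therefore forces $z$ to be assigned to $H$ in $I'$.

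In $I'$, job $z$ wants each $A_j$ with $v_j>0$, so none of $s_{j,1},\dots,s_{j,v_j}$ is on $A_j$. These markers, and $r$ testers, outrank $z$ at $H$, so all of them are on $H$. The load of $H$ is thus at least $\sum_jv_j+p(r+1)$, which proves (2).

We now take expectations in (2). If $v<R$ and $s_{j,v+1}$ is not on $A_j$ in $I^{j,v}$, then neither is $z$, which is ranked below it. Since $v_j$ is at least the number of $v$ for which $z$ misses $A_j$ in $I^{j,v}$,
$$\mathbb E[v_j]\ge\sum_{v=1}^Rf_{j,v+1}(\theta^{j,v}).$$

For uniformly random $r$, the instance $I_r$ is distributed as $I(\theta^+)$, and $z$ is a uniformly random one of its $h+1$ testers. So $\mathbb E[a]$ equals the expected number of assigned testers in $I(\theta^+)$. Not all testers fit on $H$, so $H$ is popular and hence saturated. Its load consists of testers and of markers that are not on their first choice. Therefore
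$$p\,\mathbb E[a]\ge LR-\sum_{j,v}f_{j,v}(\theta^+).$$

Substituting both bounds into (2) gives
$$\sum_{j,v}\big(f_{j,v+1}(\theta^{j,v})-f_{j,v}(\theta^+)\big)\le K.$$
Averaging over $\theta$ and applying Lemma 5, we obtain
$$K\ge L\Big(p\Big(1-\frac{2K}M\Big)-1-\frac{2R}N\Big).$$
Let $N\to\infty$ and then $M\to\infty$. This yields $K\ge L(p-1)$. ∎

### 5.3 Arbitrary Mechanisms

Without locality, we cannot choose where $z$ is ranked after seeing how the mechanism behaves. Instead we fix all rankings in advance. We give each level $v$ its own destination for markers, and add machines through which a tester can measure how many markers have arrived.

**Theorem 3.** *For all $m\ge1$ and $p\ge2$, every truthful $K$-stable mechanism has $K\ge p\sqrt m/900$.*

*Proof.* First let $p=2$ and let $K\ge1$ be an integer. We derive a contradiction from $m\ge(150K)^2$. Set
$$M=8K,\quad R=8K+1,\quad N=8R,\quad L=132R^2,\quad b=2N+K,\quad Q=\lceil L/b\rceil+1.$$
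With these values, the bound in Lemma 5 equals $1/4$.

Divide the large jobs into classes $1,\dots,R$. Every $A_j$ ranks class $v$ immediately above $s_{j,v}$, and a job of class $v$ can be placed only at pairs $(j,v)$. Each class has its own tester count in $\{0,\dots,N-1\}$, and $\theta^v$ increases that of class $v$. Roles are distributed uniformly within each class. No ranking depends on the roles.

For each $v$, add a machine $H_v$ of capacity $Qb$ and *detectors* $D_{v,1},\dots,D_{v,Q}$ of capacity $2N+1$. Add also $Q$ *blocks*, each consisting of $b$ jobs of size 1. The lists and rankings are as follows.

- Each marker $s_{j,v}$ lists $H_v$ second.
- Each job in block $q$ lists $(H_v,D_{v,q})$.
- Each tester of class $v$ lists $(D_{v,1},\dots,D_{v,Q})$.
- Machine $H_v$ ranks the markers first, and then blocks $Q,Q-1,\dots,1$.
- Detector $D_{v,q}$ ranks block $q$ above the large jobs.

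The number of machines is $2L+R(Q+1)\le273R^2<(150K)^2$.

Consider any instance in which at most $N$ large jobs list the detectors of class $v$. Let $Y$ be the number of gadgets $j$ in which $s_{j,v}$ is not on $A_j$. We establish two facts.

(a) Every tester of class $v$ is assigned to some $D_{v,q}$ with $qb<Y+2b$.

(b) If a large job is assigned to $D_{v,q}$, then $Y<qb+K$.

Machine $H_v$ either holds all its block jobs or is popular, so its load is at least $Qb>L$. It therefore holds a block job, and hence all $Y$ displaced markers. Let $Z$ be the number of its block jobs that it does not hold. Its load is $Y+Qb-Z$, so $Y-K\le Z\le Y$. As there is no blocking pair, these are its $Z$ lowest-ranked block jobs.

For (a), let $q^*=\lceil Z/b\rceil+1\le Q$. Block $q^*$ lies entirely on $H_v$. So $D_{v,q^*}$ has load at most $2N$ and cannot be popular. Every tester thus gets a detector $D_{v,q}$ with $q\le q^*$, and $q^*b<Y+2b$.

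For (b), suppose $Z\ge qb$. Then all of block $q$ joins the large job on $D_{v,q}$, giving load at least $b+2>(2N+1)+K$. This is impossible, so $Y\le Z+K<qb+K$.

Now fix $\theta$ and $v$. Draw $I$ from $I(\theta)$, and let $z$ be a uniformly random idle job of class $v$. Let $I^{j,v}$ be obtained by placing $z$ at $(j,v)$, and $I^v$ by making $z$ a tester. These are distributed as $I(\theta^{j,v})$ and $I(\theta^v)$. Let $J$ be the set of $j$ such that $z$ is not assigned to $A_j$ in $I^{j,v}$. Let $I'$ be the instance in which $z$ lists the machines $A_j$ with $j\in J$, followed by $D_{v,1},\dots,D_{v,Q}$. All of these instances differ only in the list of $z$.

By (a), in $I^v$ job $z$ gets some $D_{v,q}$ with $qb<Y(I^v)+2b$. By truthfulness, in $I'$ it gets no $A_j$, and it gets some $D_{v,q'}$ with $q'\le q$. So in $I'$ it wants every $A_j$ with $j\in J$, and the corresponding markers $s_{j,v}$ are not on $A_j$. By (b),
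$$|J|\le Y(I')<qb+K<Y(I^v)+4N+3K.$$
As before, $j\in J$ whenever $v<R$ and $s_{j,v+1}$ is not on $A_j$ in $I^{j,v}$. Taking expectations,
$$\sum_j\big(f_{j,v+1}(\theta^{j,v})-f_{j,v}(\theta^v)\big)\le4N+3K.$$
Sum over $v$, average over $\theta$, and apply Lemma 5. The result is
$$L/4\le R(4N+3K)<33R^2=L/4,$$
a contradiction.

For general $p$ and $K$, let $\sigma=\lfloor p/2\rfloor\ge p/3$. Multiplying all sizes and capacities by $\sigma$ turns the given mechanism into a truthful $K'$-stable mechanism for sizes at most 2, where $K'=\lfloor K/\sigma\rfloor+1$. Since $K\ge p-1\ge\sigma$, we have $K'\le2K/\sigma$. Hence $\sqrt m<150K'\le900K/p$. ∎

## 6 Conclusion

With machine-independent sizes, truthfulness does not increase the congestion needed for an unsplit assignment that has no blocking pairs and saturates popular machines in aggregate. If each popular machine must be saturated, additive congestion still suffices, but it has to grow with the number of machines. Several questions remain.

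**Closing the gaps:** For local mechanisms, our bounds differ by a factor that tends to 2 as $m$ grows. For arbitrary mechanisms, they leave the range between $p\sqrt m$ and $pm$. We do not know whether a mechanism can really benefit from seeing how machines rank jobs that do not list them.

**Randomization:** Theorem 3 applies to any lottery over truthful $K$-stable mechanisms, since it applies to each of them. It does not cover mechanisms that are truthful only in expectation. Can such a mechanism always return an $O(p)$-stable assignment?

**Coalitions:** Our proof of truthfulness considers one job at a time. Is congestion bounded in terms of $m$ and $p$ possible if no group of jobs may all gain by misreporting together?
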